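# The power of predispositions: when associative learning can reproduce any learning mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether associative learning, helped by genetic predispositions, can explain how animals come to behave optimally has mostly been judged one example at a time. Here we give general results for the chaining model of Enquist, Lind and Ghirlanda with compound stimuli. We prove that a fixed, suitably designed representation of stimuli makes the model reproduce other learning mechanisms, described as Boolean circuits, with only polynomial slowdown. The learning equations are unchanged, and experience is stored only in associative strengths. The animal must choose decisively, wait briefly between attempts, and sense both the time within an attempt and an irrelevant random context. Primary values must be non-zero integers. Under these assumptions, chaining can efficiently learn optimal behaviour in a family of deterministic tasks if and only if some mechanism can. In stochastic tasks, it reproduces every mechanism that acts through linear stimulus–response strategies. If a polynomial delay separates each stimulus from the response, it reproduces any mechanism choice by choice. With the Rescorla–Wagner error term, some mechanisms require a polynomial delay whatever the representation. None of the positive results needs conditioned reinforcement.

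**Keywords:** animal learning, genetic predispositions, stimulus generalization, optimal behaviour, computational learning theory

## 1. Introduction

When an animal solves a problem by what looks like inference or planning, the usual question is whether associative learning could have done the same [1,2]. One reason for doubt is that associative strengths seem unable to store and combine information as a computer's memory does [3].

Enquist, Lind and Ghirlanda [4] argued that associative learning is underestimated. Their model, chaining, adds conditioned reinforcement to error-correction learning [5]. They proposed that chaining, together with genetic predispositions, may account for optimal behaviour in most or all non-human animals. Support has come mainly from examples [4,6,7]. Analysis of the same algorithm in machine learning, where it is called QV-learning [8], has addressed whether it estimates values correctly [9]. Neither approach tells us whether a different kind of mechanism could learn something that chaining cannot.

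Here we compare chaining with arbitrary computational mechanisms. We use the version for compound stimuli, which was defined but not analysed in appendix A.3 of [4]. We show that an inherited pattern of stimulus generalization can make this model carry out another learning algorithm on its own experience. For deterministic tasks, this determines exactly what chaining can learn in polynomial time, under the assumptions of §2. We also prove limits that a better representation cannot remove.

There are several precedents. Suppes [10] showed that a stimulus–response model can become isomorphic to any connected finite automaton. Each state of the automaton is then a separate response, so the model grows exponentially with the number of bits remembered. Arbib [11] objected to this, and later versions supply the learner with memory registers [12].

The closest results come from machine learning. Abbe & Sandon [13] proved that stochastic gradient descent on a specially built multilayer network can emulate any efficient supervised learner. We borrow their idea of using weights as memory, and their standard of polynomial equivalence. Chatziafratis *et al.* [14] showed that gradient descent on a linear classifier can perform arbitrary polynomial-space computations when it cycles through specially built data. Our use of a threshold decision as a logic gate is in the same spirit, although their setting has no unknown task to learn. Malach [15] obtained universality for linear predictors that reread their own outputs.

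Our learner has one layer of weights, does not perceive its past responses, and gathers its data by acting in an unknown task. Its stimulus elements are fixed, which is usually taken to be the reason why linear learners are weak [16].

## 2. Chaining and its competitors

### 2.1. The model

An animal has $m\ge2$ behaviours. At each step it senses a vector $\mathbf x$ of non-negative intensities of stimulus elements. It assigns value $V(B,\mathbf x)=\mathbf v_B\cdot\mathbf x$ to behaviour $B$ and conditioned value $W(\mathbf x)=\mathbf w\cdot\mathbf x$ to the stimulus. It chooses according to

$$\Pr(B\mid\mathbf x)=\frac{e^{\beta V(B,\mathbf x)}}{\sum_{B'}e^{\beta V(B',\mathbf x)}}.\tag{2.1}$$

The animal then experiences a primary value $u$ and the next vector $\mathbf x'$. The weights of the chosen behaviour and the conditioned weights change by

$$\Delta v_{B,i}=\alpha_v\big(u+W(\mathbf x')-V(B,\mathbf x)\big)x_i,\tag{2.2}$$

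$$\Delta w_i=\alpha_w\big(u+W(\mathbf x')-W(\mathbf x)\big)x_i.\tag{2.3}$$

We call these *shared errors*, since all elements use one error term, as in [5]. The equations printed in [4] have *separate errors*, with $v_{B,i}$ and $w_i$ in place of $V(B,\mathbf x)$ and $W(\mathbf x)$. Our positive results hold for both forms, for every $0<\alpha_v\le1$ and every $0\le\alpha_w\le1$. It does not matter whether $W(\mathbf x')$ is set to zero at the end of an attempt.

### 2.2. Tasks and predispositions

An attempt at a task consists of $H$ steps. At each one the animal sees a stimulus $S\in\{0,1\}^k$, whose first bit is always 1, and chooses a behaviour. Stimuli and primary values may depend, deterministically or randomly, on everything that has happened in the attempt. Stimuli need not reveal the state of the environment. The task starts afresh at each attempt.

We make three further assumptions.

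- Each attempt begins with $4m$ additional *waiting steps*, in which behaviour has no consequences and $u=-1$.
- Primary values are non-zero integers with $|u|\le L$. Any integer rewards $r$ can be put in this form by charging a constant cost per step, $u=2r-1$, which leaves optimal behaviour unchanged.
- The animal senses the step number within the attempt, and a *context* drawn independently for each attempt. The context carries no information about the task or the past. It may be thought of as a fluctuating internal state.

A *representation* consists of a distribution of contexts and a fixed rule that turns the current stimulus, step number and context into $\mathbf x$. It is left open in [4], and we treat it as inherited. It is the main predisposition we use. We also take $\beta$ to be large, and we give each behaviour one non-zero initial weight.

### 2.3. Learning mechanisms

A *mechanism* consists of a memory of bits, initially zero, and a Boolean circuit. At each task step, the circuit reads the memory, the current stimulus and the primary value from the previous task step. It returns a new memory and a behaviour. Any implemented algorithm for planning, causal inference or episodic recall can be described in this way. If the mechanism tosses coins, we let random bits accompany the context and treat them as further stimulus bits.

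A *stimulus–response strategy* chooses, at step $h$, the behaviour $B$ that maximizes $\boldsymbol\theta_{h,B}\cdot S$. The weights are integers of magnitude at most $L$, with $\boldsymbol\theta_{h,1}=0$, and the maximum is required to be unique. Ties can be removed by rescaling the weights and adjusting those of the constant bit. Fixed sequences of behaviours are stimulus–response strategies. So are arbitrary look-up tables, if each stimulus has a bit of its own.

A *stimulus–response mechanism* follows one such strategy in each attempt. One circuit computes the strategy from the memory, and another updates the memory from the complete record of the attempt. It therefore acts simply, but may reason in any way between attempts.

Suppose a mechanism learns for $T$ attempts. Its *size* $N$ is an upper bound on its numbers of gates and memory bits. To cover the cost of input and output, we also require $N\ge Hkm^2\log_2(2kLT)$.

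## 3. Genetic control of what can be learned

### 3.1. Extinction as a conditional instruction

The basic idea can be seen with two behaviours. Present a strong element $Q$ together with a weak element $Y$, at a small cost and with no reward. The animal performs the behaviour that it prefers in the presence of $Q$, and that behaviour is weakened on both elements. Now present $Q$ alone. The animal switches to the other behaviour, which is weakened on $Q$ by the same amount.

The preference attached to $Q$ is now what it was at the start. The preference attached to $Y$ has moved in a direction determined by $Q$. One association has thus been read, without being destroyed, and used to alter another. This is possible because only the behaviour that is performed gets updated.

Steps of this kind can serve as the instructions of a program. The instructions may be offered in random order, because further associations record which one is due.

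The learners that we build are *simple* in the following sense.

- They have $O(N)$ elements. At any given step and context, each element either ignores the stimulus or is proportional to one of its bits.
- All initial weights are zero, apart from one per behaviour.
- The parameter $\beta$ and the reciprocals of non-zero intensities are bounded by a polynomial in $N$, $L$, the lifetime, $1/\alpha_v$ and $1/\varepsilon$, where $\varepsilon$ is the permitted probability of failure.

Each learner is designed for a given mechanism, without knowledge of the task it will face. All proofs are in appendix A.

### 3.2. Arbitrary tasks

**Theorem 1.** *Let a stimulus–response mechanism of size $N$ learn for $T$ attempts, and let $0<\varepsilon<1$. There is a number $T_0=O(N^2T^2/\varepsilon^2)$ such that, for every lifetime of $A>T_0$ attempts, some simple chaining learner has the following property. One of its contexts, which has probability at most $\varepsilon$, marks an attempt as a 'probe'. In every task satisfying §2.2, with probability at least $1-\varepsilon$:*

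*(i) The first $T$ probes fall within the first $T_0$ attempts. In each, the learner follows the strategy that the mechanism would choose after experiencing the earlier probes.*

*(ii) In attempts $T_0+1,\dots,A$, probes excepted, the learner follows the strategy that the mechanism would choose after those $T$ probes.*

Because attempts start afresh, the adult strategies of the two learners have the same distribution, up to $\varepsilon$ in total variation.

### 3.3. Deterministic tasks

A task is deterministic if the stimuli and primary values in an attempt are fixed by the behaviours chosen so far in that attempt. In such tasks the restriction to stimulus–response mechanisms can be dropped.

Call a family of tasks a *niche*. Each task has a size $n$, which determines and bounds $H$, $k$, $m$ and $\log_2L$. A class of learners *learns the niche efficiently* if, for every $n$ and $\varepsilon$, there are a learner and an attempt number such that:

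- the size of the learner and the attempt number are polynomial in $n$ and $1/\varepsilon$;
- in every task of size $n$, the learner performs an optimal sequence on that attempt with probability at least $1-\varepsilon$.

An optimal sequence is one that maximizes total primary value. The size of a chaining learner counts the gates that compute its representation and the digits of its parameters, which we take to be rational.

**Theorem 2.** *Under the assumptions of §2.2, a niche of deterministic tasks can be learned efficiently by chaining if and only if it can be learned efficiently by mechanisms. This remains true if chaining is restricted to $\alpha_w=0$.*

The tasks may have exponentially many states, and those states may be hidden.

### 3.4. Tasks that leave time to respond

Suppose now that experience comes in trials. In each trial a stimulus is shown for $D$ waiting steps, after which one choice is made and a primary value is received. The animal senses the step number within the trial. Stimuli and primary values may depend on all earlier trials, so nothing needs to start afresh.

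**Theorem 3.** *Let a mechanism of size $N$ act for $T$ trials, and let $0<\varepsilon<1$. There are a delay $D=O(mN)$ and a simple chaining learner with the following property. In every environment with this delay and with non-zero integer primary values bounded by $L$, the learner makes exactly the mechanism's first $T$ choices with probability at least $1-\varepsilon$.*

No extra trials are needed. No context is needed either, except to supply coin tosses.

## 4. What predispositions cannot do

One might suspect that a sufficiently elaborate representation could do everything by itself, making the waiting steps unnecessary. The next result shows otherwise.

There are two behaviours. The representation may now be any function of the current stimulus, the animal's age in steps, and contexts independent of the task. Initial weights, learning rates and $\beta>0$ are arbitrary. We omit the constant bit from the notation.

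**Theorem 4.**

*(a) Let $\sigma$ be uniform on $\{0,1\}^n$. Each trial presents a uniform $S\in\{0,1\}^n$ and requires an immediate choice. Behaviour 1 is correct if $\sigma\cdot S$ is even, and behaviour 2 otherwise, with $u=\pm1$ as feedback. Any fixed waiting period between trials is allowed. Consider the event that, at a choice made at age $t$, the learner would strictly prefer the correct behaviour for every $S$. With $d$ elements, this event has probability at most $4d^2/2^n$. With shared errors, it also has probability at most $4t^2/2^n$, however large $d$ is.*

*(b) There is a constant $\kappa>0$ such that, for every sufficiently large $n$, some mechanism of size $O(8^n)$ has the following property. Present three independent uniform $n$-bit stimuli in trials with delay $D$, all primary values being $-1$. If a chaining learner with shared errors matches the mechanism's third choice with probability at least $2/3$, then $D\ge\kappa\,2^{n/3}$.*

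A mechanism of polynomial size masters the task in (a) in about $n$ trials, by solving linear equations modulo 2. Theorem 1 therefore cannot be extended to all mechanisms by a learner of polynomial size. By (b), with shared errors, the delay in theorem 3 cannot in general be reduced below order $N^{1/9}$.

## 5. Applications to learning phenomena

### 5.1. Long sequences without conditioned reinforcement

The basic task of [4] requires $l$ correct behaviours in a row, and a mistake ends the opportunity. When every attempt begins at the first state, the estimated learning time is of order $m^l$. If progress is visible, however, a mechanism can try each behaviour in turn at the first unknown step, and it succeeds within $ml$ attempts.

Pad all attempts to a common length. By theorem 2, one chaining learner then acquires any of the $m^l$ possible sequences in polynomial time, even with $\alpha_w=0$. Conditioned reinforcement is thus not logically necessary for learning sequences, once inherited generalization is admitted.

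The same reasoning applies to the deterministic task in which Cronin's pigeons came to prefer the unrewarded key [4,17]. A mechanism that compares the total reward from each key solves it, and so does some chaining learner. The model's account of the pigeons' mistake therefore rests on an assumption about their representation as well as on the learning equations.

### 5.2. Inference from indirect evidence

Suppose food follows one unknown sequence $\sigma\in\{0,1\}^l$ of left and right turns, and nothing signals progress along the way. Each attempt displays a uniform random pattern $a\in\{0,1\}^l$ together with the parity of $a\cdot\sigma$.

Blind search takes about $2^l$ attempts. Identifying $\sigma$ from the displays is the standard example of a problem that defeats learning from approximate averages [18]. Yet $l+\lceil\log_2(1/\varepsilon)\rceil$ displays determine $\sigma$ with probability at least $1-\varepsilon$, and Gaussian elimination finds it.

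The resulting strategy is a fixed sequence, so theorem 1 applies. A Rescorla–Wagner learner, whose elements each report at most one bit of the display, performs the correct sequence after polynomially many attempts. It need never have been rewarded before.

### 5.3. Tests of cognitive abilities

Experiments on planning or causal reasoning seek choices that a cognitive model predicts and associative learning does not. By theorem 3, there are no such choices if the representation is unrestricted and the delay is long enough. This includes choices on the first trial of a transfer test.

## 6. Discussion

Within the framework of §2, we can draw three conclusions.

- *Sufficiency.* For deterministic tasks, the proposal of [4] holds in a strong computational sense. No mechanism efficiently learns a niche that chaining with suitable predispositions cannot.
- *Testability.* For the same reason, finding predispositions that reproduce an observed ability is weak evidence for associative learning. A test needs independent constraints on the representation, or on the time available, as in theorem 4.
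- *Memory.* Associative strengths can be read, written and reused. Choice supplies the non-linearity that computation requires.

We do not suggest that animals work like the learners constructed here. The representations are designed, the required precision grows with the lifetime, and the polynomial overheads are large. We have not shown that natural selection could find such representations.

The limits are also incomplete. Theorem 4(a) concerns errorless mastery, and theorem 4(b) covers only shared errors. An exact description of what chaining can learn in stochastic tasks that demand immediate responses remains open.

## Appendix A. Model analysis

### A.1. Faint stimuli

We write $\mathbf x=s\boldsymbol\xi$, where $s$ is small, $\boldsymbol\xi\ge0$ and $\|\boldsymbol\xi\|_1\le R$ for some integer $R\ge1$. Let $M$ be the lifetime in steps.

Each behaviour $B$ has an element $e_B$, its *releaser*, with initial weight $v_{B,e_B}=\alpha_vs$. All other weights start at zero.

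Define the *tally* $\mathbf a_B$ to start with 1 on $e_B$ and 0 elsewhere. It increases by $u\boldsymbol\xi$ whenever $B$ is performed. The *score* of $B$ is $\mathbf a_B\cdot\boldsymbol\xi$.

**Lemma 1.** *Let $0<\gamma\le1$, and set*

$$s=\frac{\gamma}{24LR^3M^2},\qquad \beta\ge\frac{2\ln(2mM/\varepsilon)}{\alpha_vs^2\gamma}.\tag{A 1}$$

*With probability at least $1-\varepsilon/2$, the learner never chooses a behaviour whose score is $\gamma$ or more below that of another.*

*Proof.* Put $Y=3LRMs$, so that $Y\le1/2$ and $sR\le1$. Suppose all weights have magnitude at most $Y$. Then every error term, shared or separate, differs from $u$ by at most $2Y$. Its magnitude is at most $2L$, so no weight changes by more than $2LRs$ in one step.

Weights start at magnitude at most $s$, and $s+2LRsM\le Y$. By induction the bound $Y$ holds throughout life.

Each step therefore changes any entry of $\mathbf v_B/(\alpha_vs)-\mathbf a_B$ by at most $2YR$. Hence

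$$\left|\frac{V(B,\mathbf x)}{\alpha_vs^2}-\mathbf a_B\cdot\boldsymbol\xi\right|\le2YR^2M=\frac\gamma4.\tag{A 2}$$

A behaviour that trails by $\gamma$ in score thus trails by at least $\alpha_vs^2\gamma/2$ in value. By (2.1), it has probability at most $\varepsilon/(2mM)$. Summing over behaviours and steps proves the lemma. ∎

In §§A.2 and A.3 we work on the event in lemma 1.

### A.2. Sweeps and transfers

Put $Z=3LM$ and $\Lambda=20ZL$. Let $\mathbf q\ge0$ have at most five non-zero entries and Euclidean norm $\|\mathbf q\|\ge1$. Let $\mathbf y=\mathbf y^+-\mathbf y^-$ be any vector with $\|\mathbf y\|_1\le2L$, split into its positive and negative parts.

A *sweep* consists of $m$ waiting steps. The first presents $\boldsymbol\xi=\Lambda\mathbf q+\mathbf y^-$, and the others present $\boldsymbol\xi=\Lambda\mathbf q+\mathbf y^+$. The behaviour chosen first is the *winner*.

Adding one vector to all tallies does not affect score differences. We therefore keep a reduced table with rows $\mathbf c_B$, initially equal to $\mathbf a_B$, as follows.

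- After a sweep, add $\mathbf y$ to the winner's row.
- After a step outside a sweep, add $u\boldsymbol\xi$ to the row of the chosen behaviour.

Outside sweeps, the entries of $\boldsymbol\xi$ will be at most 1. Each addition then changes an entry by at most $2L$, so all entries have magnitude at most $Z$.

**Lemma 2.** *Suppose that, before a sweep, $\mathbf a_B-\mathbf c_B$ is the same for all $B$. Suppose also that one behaviour's value of $\mathbf c_B\cdot\mathbf q$ exceeds all others by at least $1/2$. Then that behaviour wins, and $\mathbf a_B-\mathbf c_B$ is again the same for all $B$ after the sweep.*

*Proof.* At the first step, the favoured behaviour leads in score by at least $\Lambda/2-4ZL\ge1$, so it is chosen.

At any later step, a behaviour already chosen in this sweep has lost at least $\Lambda^2\|\mathbf q\|^2$ in score. This is because $u=-1$ and all presented vectors are at least $\Lambda\mathbf q$ in every entry. Without that loss, its lead over an unchosen behaviour would be at most $2Z(5\Lambda\|\mathbf q\|+2L)$. The loss exceeds this by more than 1, so an unchosen behaviour is selected.

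Every behaviour is therefore performed exactly once. The winner's tally changes by $-\Lambda\mathbf q-\mathbf y^-$, and every other tally by $-\Lambda\mathbf q-\mathbf y^+$. The difference between these changes is $\mathbf y$. ∎

Between sweeps we may thus compute score differences from the table. Two sweeps implement the following *transfer*, with any *partner* $C\in\{2,\dots,m\}$:

$$\text{if }(\mathbf c_1-\mathbf c_C)\cdot\mathbf q_0>g,\text{ add }\mathbf y\text{ to }\mathbf c_1\text{ and subtract it from }\mathbf c_C.\tag{A 3}$$

Here $\mathbf q_0\ge0$ has at most three non-zero entries, and the two sides of the test must differ by at least $1/2$. Releasers never occur in $\mathbf q_0$, in $\mathbf y$ or outside sweeps, so their columns in the table stay fixed.

For the first sweep, form $\mathbf q$ from $\mathbf q_0$ by giving $e_1$ the intensity $b=2Z\|\mathbf q_0\|_1+|g|+1$ and $e_C$ the intensity $b+g$. Behaviours 1 and $C$ then lead all others by at least 1. Behaviour 1 wins exactly when the test succeeds, and the winner gains $\mathbf y$.

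For the second sweep, let $\mathbf q$ consist of $e_C$ alone at intensity 1, and use $-\mathbf y$. Behaviour $C$ wins and loses $\mathbf y$. The net effect is (A 3). In particular, the table is unchanged if the test fails.

### A.3. Programs

The differences $r_{C,i}=c_{1,i}-c_{C,i}$ are the *registers* of element $i$.

A *bit* is an element that is written only by transfers with one fixed partner. If its value is $b$, its column contains $b$ in row 1, $-b$ in the partner's row and zero elsewhere. Each of its registers equals $b$ or $2b$. A transfer with any partner can therefore read $b$, using intensity 1 or $1/2$.

An *instruction* is a transfer that writes to a single element and tests whether $t>g$. The quantity $t$ is either a sum of at most two bits, or one integer-valued register belonging to the transfer's partner. The threshold $g$ is a half-integer with $|g|\le2L$. An empty sum with $g=-1/2$ gives an unconditional instruction.

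Instructions provide three operations.

1. *Logic.* A bit is cleared by subtracting 1 if it exceeds $1/2$. To compute NAND, clear the output, add 1, and subtract 1 if the inputs sum to more than $3/2$. Circuits therefore need $O(1)$ instructions per gate.

2. *Adding to a register.* To add $a$, with $|a|\le2L$, to $r_{C,i}$, use each partner $C'$ once with the amount $a(\mathbf 1[C'=C]-1/m)$. These amounts sum to $a/m$. Hence $r_{C,i}$ changes by $a$ and the other registers are unchanged. The $m-1$ instructions can all be made conditional on one bit.

3. *Reading and clearing a register.* Suppose it holds an integer in $[-L,L]$. Add $L$. Then, for $j=\lfloor\log_2 2L\rfloor,\dots,0$, store in a bit whether the register exceeds $2^j-1/2$, and if so subtract $2^j$. This yields its binary digits and leaves it at zero. Conversely, an integer in $[-L,L]$ stored in bits can be added to a register digit by digit. Each operation takes $O(m\log 2L)$ instructions.

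A *program* is a cyclic list of instructions, which we call lines. Line $\ell$ has a counter bit $b_\ell$, with partner 2, that equals 1 when the line is due. For the first line we store $b_\ell-1$ and shift its thresholds accordingly. The initial table then makes the first line due.

To *offer* line $\ell$, we use $4m$ waiting steps for two transfers.

- The first is the line's instruction, with the test $t>g$ replaced by $4Zb_\ell+t>4Z+g$.
- The second tests $b_\ell>1/2$. If the test succeeds, it subtracts 1 from $b_\ell$ and adds 1 to the next counter bit.

We always have $|t|\le2Z$ and $|g|\le Z$. Offering a line that is not due therefore has no effect. Offering the line that is due executes it and advances the counter. In both cases the margins required by (A 3) hold.

All vectors presented in these sweeps have $\|\boldsymbol\xi\|_1=O(LZ^3)$.

### A.4. Proof of theorem 1

*Task steps.* For each step $h$ and stimulus bit $j$, introduce a *strategy element* and a *record element*. Both are inactive at all task steps other than $h$. At step $h$, the strategy element has intensity $\xi=\eta S_j$, where

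$$\eta=\frac1{2kML}.$$

The record element has intensity $S_j$ in probes and zero otherwise. We apply lemma 1 with $\gamma=\eta/2$ and $R=O(LZ^3+k)$.

Suppose the net amounts that the program has written to the strategy registers are $-\theta_{h,B,j}$. Over the whole lifetime, task steps disturb the difference between two entries of a strategy column by at most $ML\eta$. The behaviour prescribed by $\boldsymbol\theta$ therefore leads in score by at least

$$\eta(1-kML\eta)=\gamma,\tag{A 4}$$

provided that the active record elements have zero registers. The learner thus follows $\boldsymbol\theta$ in every attempt that is not a probe. It also does so in every probe that begins with zero record registers, because each record element is active at only one task step.

*Recovering a probe.* In such a probe, step $h$ adds $u_hS_j$ to the chosen behaviour's entry for record element $(h,j)$. Since $u_h\ne0$, we have $S_j=1$ exactly when some register of that element is non-zero.

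The behaviour $B_h$ can then be computed from $S$ and $\boldsymbol\theta$. Finally, the record of the constant bit gives $u_h$: it equals $r_2$ if $B_h=1$, and $-r_{B_h}$ otherwise. A circuit of size $O(N)$ therefore recovers the entire attempt from the digits of the record registers.

*The program.* We store the mechanism's memory in bits and repeat the following.

1. Compute $\boldsymbol\theta$ from the memory, and add $-\boldsymbol\theta$ to the strategy registers.
2. If $T$ probes have been processed, stop.
3. Wait for a probe.
4. Read and clear the record registers, and recover the attempt.
5. Add $\boldsymbol\theta$ to the strategy registers. Update the memory and the count of probes.

Items 2 and 3 are single lines whose instructions write nothing. For item 2, the transfer that advances the counter tests whether $b_\ell$ plus a 'continue' bit exceeds $3/2$.

Apart from item 3, the program has $J=O(N)$ lines, which we call ordinary. The number of elements is also $O(N)$.

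Each line has its own context, in which it is offered during the waiting steps. The context of item 3 is the probe. We give it probability

$$p=\frac{\varepsilon}{16J^2T},$$

and we give each ordinary line probability $(1-p)/J\ge1/(2J)$.

*Timing.* Before it stops, the program must execute a fixed list of $T$ probe lines and at most $2TJ$ ordinary lines. Its progress through this list depends only on the contexts.

While an ordinary line is due, a probe arrives before that line's context with probability at most $2pJ$. The probability of any such premature probe is therefore at most $4pJ^2T=\varepsilon/4$.

The expected number of attempts needed to meet the required contexts in order is at most $T/p+4J^2T\le2T/p$. Put

$$T_0=\lceil8T/(p\varepsilon)\rceil=O(N^2T^2/\varepsilon^2).$$

By Markov's inequality, more than $T_0$ attempts are needed with probability at most $\varepsilon/4$.

Exclude these two events and the failure event of lemma 1, which together have probability at most $\varepsilon$. By induction, each of the first $T$ probes begins with clear records and the mechanism's current strategy. This proves (i).

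The program stops after writing the final strategy and writes nothing afterwards. Later probes may fill the record registers, but these affect neither the stopped program nor the task steps of other attempts. Equation (A 4) then gives (ii). Equation (A 1), with $M=(H+4m)A$, shows that the learner is simple. ∎

### A.5. Proofs of theorems 2 and 3

*Theorem 2.* In a deterministic task, a stimulus–response mechanism can simulate one attempt of any mechanism in $H+1$ attempts. Suppose it knows the first $h-1$ behaviours of the simulated attempt. It performs them as a fixed sequence, padded arbitrarily. It then observes the stimulus at step $h$ and the preceding primary value, and computes the $h$th behaviour. A last attempt supplies the final primary value.

After simulating $T$ attempts, it adopts the sequence performed in the $T$th. Its size is polynomial in $n$ and the size of the original mechanism.

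Apply theorem 1 with $A=T_0+1$. If the original mechanism fails with probability at most $\varepsilon$, chaining fails on attempt $A$ with probability at most $3\varepsilon$. We can pad $J$ to a power of two and round $p$ down to a power of $1/2$, so that contexts can be drawn with fair coins. This changes only constants. The learner then has polynomial size, and the construction allows $\alpha_w=0$.

Conversely, a mechanism can simulate a chaining learner of polynomial size, including its contexts and waiting steps. Given the stimuli and choices, each update is an affine map whose rational coefficients have polynomially many digits. The weights can therefore be computed exactly for polynomially many steps. Sampling (2.1) to within $\varepsilon/M$ in total variation at each step changes the probability of success by at most $\varepsilon$. ∎

*Theorem 3.* At the first waiting step of each trial, present record elements at intensities $S_j$. Whichever behaviour is chosen, $u=-1$ records the stimulus. In the next $4mJ$ steps, offer the $J$ lines of a program in order. At the choice step, present one strategy element at intensity $\eta$ and one further record element at intensity 1.

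The program does the following.

1. It reads and clears all record registers.
2. It recovers the current stimulus. From its stored previous choice, it also recovers the previous primary value, as in §A.4.
3. It evaluates the mechanism's circuit.
4. It removes what it last wrote to the strategy registers, and writes values that favour the new choice by at least 1.

On the first trial there is no previous value to recover and nothing to remove. We have $J=O(N)$, so $D=4mJ+1=O(mN)$. Take $M=(D+1)T$ in lemma 1. Equation (A 4) and induction on trials complete the proof. ∎

### A.6. Proof of theorem 4

*(a)* We use a dimension argument of the kind familiar from kernel methods [16]. Fix the contexts and all earlier stimuli, which are independent of $\sigma$. Let $\mathbf x(S)$ be the vector sensed at age $t$ if $S$ is presented.

The update just before this choice depends on $S$ only through $W(\mathbf x(S))$. The preference $V(1,\mathbf x(S))-V(2,\mathbf x(S))$ therefore has the form

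$$\mathbf f\cdot\mathbf x(S)+\big(\mathbf g\cdot\mathbf x(S)\big)\big(\mathbf x_{t-1}\cdot\mathbf x(S)\big).\tag{A 5}$$

Here $\mathbf f$ and $\mathbf g$ do not depend on $S$, and $\mathbf g=\pm\alpha_v\mathbf w$. The second term is absent if $t=1$.

These functions of $S$ lie in a space of dimension $r\le2d$ that does not depend on $\sigma$. With shared errors, each of $\mathbf f$ and $\mathbf g$ lies in the span of one initial vector and $\mathbf x_1,\dots,\mathbf x_{t-1}$. We can then also take $r\le2t$.

Forster's theorem [19] states that a real matrix whose signs form a $P\times Q$ matrix $\mathbf A$ with entries $\pm1$ has rank at least $\sqrt{PQ}/\|\mathbf A\|$, where the norm is the spectral norm. Any $P$ distinct parity functions form orthogonal rows of length $Q=2^n$, so $\|\mathbf A\|=2^{n/2}$. Our space can therefore match the signs of at most $r^2$ parities. Since $\sigma$ is uniform, the probability is at most $r^2/2^n$.

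*(b)* Every Boolean function $F$ of three $n$-bit stimuli is the third choice of a mechanism of size $O(8^n)$. We count how many such functions chaining can match, following the method of Goldberg & Jerrum [20].

The experiment lasts $M=3(D+1)$ steps. Each choice can be generated by comparing $V(1,\mathbf x)-V(2,\mathbf x)$ with an independent logistic threshold. If a learner matches $F$ with probability at least $2/3$, then some fixed contexts and thresholds make it match $F$ on at least two-thirds of the $8^n$ triples.

With shared errors, the resulting deterministic learner is specified by $P=O(M^24^n)$ real numbers. These are the learning rates, the thresholds, and the inner products among the initial weight vectors and the at most $M2^n$ possible stimulus vectors.

Given a triple and the earlier choices, each comparison tests the sign of a polynomial in these numbers. Its degree is at most $2M+1$, since each update raises the degree by at most two. There are at most $Q=8^n2^M$ such polynomials.

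For $Q\ge P$, any $Q$ polynomials of degree at most $\delta$ in $P$ variables have at most $(8e\delta Q/P)^P$ sign patterns, counting zero as a sign [20,21]. For $Q<P$ there are at most $3^P$. Deterministic learners therefore compute at most $2^{O(M^24^n(M+n))}$ functions.

The binary entropy of $1/3$ is less than $0.92$. Each of these functions thus agrees on two-thirds of the triples with at most $2^{0.92\cdot8^n}$ choices of $F$. To cover all $2^{8^n}$ choices, we need

$$M^2(M+n)\ge\kappa'2^n$$

for an absolute constant $\kappa'>0$. For large $n$ and small enough $\kappa$, this fails even when we sum the counts over all $D<\kappa2^{n/3}$. Some $F$ is then matched by no learner with such a delay. ∎
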